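# Gram Identifiability of Quantum Kernels by Comparison of Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two parameter settings of a quantum circuit can produce different features and the same projected Gaussian kernel. Park, Jeong, Shim, and Yoon showed that, for a fixed finite data basis, one Gram matrix of feature coefficients decides kernel equality, inactivity of a parameter, and differential rank. We give a simpler proof of their theorem under the same hypotheses. It expands one square and compares coefficients twice, with no base point, polarization, or spanning argument. We also reprove their one-product recovery theorem and their metric ceiling on four qubits without evaluating a determinant.

## 1 Introduction

A projected quantum kernel compares two inputs through the distance between their measured features [2]. A change of circuit parameters that moves all feature vectors rigidly is therefore invisible to it. Park, Jeong, Shim, and Yoon [1] determined exactly what remains visible when the features have a finite expansion in the data, as they do for encodings with fixed frequencies [3]. We ask how little is needed to prove their result.

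**Identifying the kernel.** For features $f_\theta=C(\theta)h+u(\theta)$ and a metric $M$, the main theorem of Ref. [1], its Theorem 1, says that the kernel and the matrix $G=C^TMC$ distinguish the same parameters and the same tangent directions. Its key hypothesis is that $1,h_1,\ldots,h_A$ are linearly independent functions.

The original proof converts this hypothesis into a spanning property of the vectors $h(x)-h(x_0)$. It then polarizes to obtain a bilinear identity to which spanning can be applied. Both steps can be dropped. Independence means that coefficients are unique, and the expanded square is already an identity whose coefficients can be compared (Theorem 1).

**Recovering lost directions.** The second headline result of Ref. [1] concerns a four-qubit family in which metrics alone reach rank three and one appended product reaches rank four. Its lower bounds come from exact Jacobian minors. We instead choose points where an off-diagonal Gram entry vanishes, and read off the rank (Proposition 2 and Theorem 3).

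**Relation to prior work.** The linear algebra fact behind Theorem 1 is classical: a quadratic form that vanishes on all differences of an affinely spanning set is zero. Recovering inner products from distances at a base point goes back to Schoenberg [4] and to Young and Householder [5]. Double centering does the same at the centroid [6]. In rigidity theory, the fact says that the edge directions of an affinely spanning complete framework lie on no conic at infinity [7, Sec. 4].

The closest argument to ours is due to Connelly, Gortler, and Theran. The rearrangement in Eq. (3) below appears in their proof of [8, Proposition 2.3], where it shows that a quadratic perturbation is affine on each vertex neighborhood of a framework. The same mechanism shows that a Bregman divergence determines its generator up to an affine term [9, 10]. We claim neither the fact nor the rearrangement. Our contribution is to finish directly from that rearrangement by uniqueness of coefficients. Table 1 compares the routes.

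| Route | Auxiliary construction | Remaining steps |
|---|---|---|
| Polarization [1, 4, 5] | Base point and translated vectors | Derive spanning from independence; polarize; extend bilinearly |
| Double centering [6] | Finite sample and centering matrix | Choose an affinely spanning sample; center on both sides; cancel a matrix of full rank |
| Frameworks on general graphs [8] | Quadratic perturbation map | Obtain a ruled quadric; bound its set of cone points |
| This work | None | Compare coefficients twice |

*Table 1. Ways to deduce $H=0$ from $\Delta h^TH\Delta h\equiv0$. The methods of Refs. [4–6, 8] were developed for other purposes and prove more than is needed here.*

**Scope.** We prove Theorems 1 and 8 of Ref. [1] in full, together with parts (i) and (ii) of its Proposition 7. No result of that paper is assumed. Its rank census, finite-shot studies, and execution audits are not revisited.

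## 2 Kernel setting and definitions

Let $D$ be a nonempty input set and $\Theta\subseteq\mathbb R^K$ an open box. Fix a map $h:D\to\mathbb R^A$, a symmetric $m\times m$ matrix $M\succ0$, and $\gamma>0$. For real analytic maps $C:\Theta\to\mathbb R^{m\times A}$ and $u:\Theta\to\mathbb R^m$, put

$$
f_\theta(x)=C(\theta)h(x)+u(\theta),\qquad
k_\theta(x,x')=\exp\!\big(-\gamma\,\Delta f_\theta^TM\,\Delta f_\theta\big),
\tag{1}
$$

where $\Delta g=g(x)-g(x')$. The *coefficient Gram matrix* is the symmetric matrix $G(\theta)=C(\theta)^TMC(\theta)$. Since $\Delta f_\theta=C(\theta)\Delta h$,

$$
\log k_\theta(x,x')=-\gamma\,\Delta h^TG(\theta)\,\Delta h .
\tag{2}
$$

As in Ref. [1], we assume that $1,h_1,\ldots,h_A$ are linearly independent on $D$. In other words:

> **(U)** A function on $D$ has at most one expression $\ell^Th+c$ with $\ell\in\mathbb R^A$ and $c\in\mathbb R$.

Write $\partial_v$ for the derivative in a parameter direction $v\in\mathbb R^K$. A coordinate $\theta_j$ is *globally inactive* if changing it alone within $\Theta$ never changes the kernel.

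The *kernel differential rank* at $\theta$ is the rank of the linear map $v\mapsto\partial_vk_\theta$, whose values are functions on $D\times D$. Using squared distances in place of $k_\theta$ gives the same rank, because the derivatives differ by the nowhere zero factor $-\gamma k_\theta$.

A value is *generic* if it is attained on an open dense subset of $\Theta$ of full measure. Genericity rests, here as in Ref. [1], on one standard fact: a real analytic function on a connected open subset of $\mathbb R^K$ either vanishes identically or has a zero set of measure zero [11].

## 3 Gram identifiability from unique coefficients

**Theorem 1 (Coefficient Gram identifiability [1]).** *In the setting of Sec. 2, let $\theta,\eta\in\Theta$ and $v\in\mathbb R^K$.*

*(i) $k_\theta=k_\eta$ on $D\times D$ if and only if $G(\theta)=G(\eta)$.*

*(ii) $\partial_vk_\theta=0$ on $D\times D$ if and only if $\partial_vG(\theta)=0$.*

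*(iii) $\theta_j$ is globally inactive if and only if $\partial_jG\equiv0$.*

*(iv) At every point, the kernel differential rank equals the rank of $D_\theta\operatorname{vech}G$, where $\operatorname{vech}G$ is the vector of entries $G_{ij}$ with $i\le j$. The largest value $r$ of this rank is generic, and*

$$
r\le\min\{K,\;A(A+1)/2\}.
$$

*Proof.* Take $H=G(\theta)-G(\eta)$ for (i) and $H=\partial_vG(\theta)$ for (ii). In both cases $H$ is symmetric, and by Eq. (2) the condition on the kernel is equivalent to $\Delta h^TH\Delta h\equiv0$. This holds if $H=0$. Conversely, if it holds, expanding the square gives, for every $x'\in D$, the identity of functions on $D$

$$
h^THh=2\big(Hh(x')\big)^Th-h(x')^THh(x').
\tag{3}
$$

The left side does not depend on $x'$. By (U), neither does the coefficient vector $2Hh(x')$. Thus each entry of $Hh$ is a constant function, and by (U) again each row of $H$ is zero. This proves (i) and (ii).

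By (i), the kernel is constant on every segment of the box in direction $j$ exactly when $G$ is. This is (iii).

By (ii), the linear maps $v\mapsto\partial_vk_\theta$ and $D_\theta\operatorname{vech}G$ have the same null space in $\mathbb R^K$, hence the same rank. The second is an $A(A+1)/2\times K$ matrix, which gives the bound. If $r=0$, the rank is constant. Otherwise some $r\times r$ minor is a nonzero analytic function, and the rank equals $r$ outside its zero set, which is closed and has measure zero. ∎

Equation (3) has a geometric reading. Its right side is the tangent plane to the graph of $y\mapsto y^THy$ over $h(x')$, evaluated on the data. All these planes agree on the data, so they coincide. The gradient $2Hy$ is then constant on the data, which forces $H=0$.

Hypothesis (U) cannot be removed, as Ref. [1] observes by example. Indeed, whenever it fails, some $\ell\ne0$ makes $\ell^Th$ constant. The scalar feature $f_\theta=\theta\,\ell^Th$ with $M=1$ then has $k_\theta\equiv1$, although $G=\theta^2\ell\ell^T$ varies.

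## 4 Metric and product recovery without determinants

Reference [1] applies Theorem 1 to the local Z means of a four-qubit circuit of Hubregtsen et al. [12],

$$
f_q(x)=-\sin\theta_q\cos x_{q\bmod2},\qquad q=0,1,2,3.
$$

With $(a,b,c,d)=(\sin\theta_0,\ldots,\sin\theta_3)$ and $(s,t)=(-\cos x_0,-\cos x_1)$, these are

$$
(f_0,f_1,f_2,f_3)=(as,\;bt,\;cs,\;dt).
\tag{4}
$$

The pair $(s,t)$ is assumed to range over a set with nonempty interior. Any list of distinct nonconstant monomials in $s,t$ therefore satisfies (U).

Theorem 1(iv), applied with $\Theta=\mathbb R^4$, shows that the generic rank on any open box is the largest rank attained on $\mathbb R^4$. A single point thus gives a lower bound. Where $a,b,c,d$ lie in $(-1,1)$ they are local coordinates, and we differentiate with respect to them.

### 4.1 Which metrics reach rank three?

Order the features as $(f_0,f_2\mid f_1,f_3)$ and split the metric into $2\times2$ blocks,

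$$
M=\begin{pmatrix}P&R\\R^T&S\end{pmatrix}\succ0 .
$$

**Proposition 2 (Rank of every fixed metric).** *The features in Eq. (4) have generic kernel rank two if $R=0$ and three if $R\ne0$.*

*Proof.* Put $\alpha=(a,c)^T$ and $\beta=(b,d)^T$. In the basis $h=(s,t)^T$,

$$
\operatorname{vech}G=\big(\alpha^TP\alpha,\;\alpha^TR\beta,\;\beta^TS\beta\big),
$$

which gives both upper bounds. Choose a small $\beta\ne0$, with $R\beta\ne0$ if $R\ne0$, and a small $\alpha\ne0$ orthogonal to $R\beta$. At this point the direction $(\alpha,0)$ changes only the first entry and $(0,\beta)$ changes only the last, both at positive rates. If $R\ne0$, the direction $(R\beta,0)$ changes the middle entry at rate $\lVert R\beta\rVert^2>0$. ∎

Diagonal metrics have $R=0$. The dense metric of Ref. [1] is $(32I+ww^T)/158$ with $w=(1,2,3,4)^T$. It has no zero entry, so $R\ne0$. This recovers [1, Proposition 7(i), (ii)] without the rational minor used there.

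### 4.2 One product reaches rank four

**Theorem 3 (One-product recovery and minimality [1, Theorem 8]).** *Keep the four features in Eq. (4), and allow appended scalar features and a fixed positive definite metric. The least number of appended features that gives generic kernel rank four is one. For every $\gamma>0$, it is attained by $(f_0,f_1,f_2,f_3,f_0f_2)$ with the positive definite, unit trace metric $M_1/7$, where*

$$
M_1=\begin{pmatrix}2&1\\1&2\end{pmatrix}\oplus I_3 .
$$

*Proof.* With nothing appended, $A=2$ and Theorem 1(iv) bounds the rank by three.

The matrix $M_1$ has trace seven and quadratic form $\lVert y\rVert^2+(y_0+y_1)^2$, so $M_1/7$ has the stated properties. The appended feature is $ac\,s^2$. In the basis $h=(s,t,s^2)^T$, the matrix $7G$ has the following entries in positions $11$, $33$, $12$, and $22$:

$$
2a^2+c^2,\qquad a^2c^2,\qquad ab,\qquad 2b^2+d^2 .
$$

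At $a=c=d=\tfrac12$ and $b=0$, their derivatives in a direction $(\dot a,\dot b,\dot c,\dot d)$ are

$$
2\dot a+\dot c,\qquad \tfrac14(\dot a+\dot c),\qquad \tfrac12\dot b,\qquad \dot d .
$$

These vanish together only for the zero direction. The rank at this point is four, the number of angles, and by Theorem 1(iv) so is the generic rank. ∎

## 5 Limits and implications

The original proof of Theorem 1 is already one paragraph long, so the saving there is in ingredients more than in length. The passage from independence to spanning, the base point, polarization, and bilinear extension are replaced by two uses of the hypothesis itself. The deductions of inactivity and generic rank are routine and are essentially those of Ref. [1].

Section 4 uses the same Gram matrices as Ref. [1], and its simplification comes from the choice of evaluation points. The ranks obtained are local statements and do not imply that the kernel determines the parameters globally. Angles that multiply a parameter by a data variable generally admit no fixed finite basis, and they remain outside Theorem 1.

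## 6 Conclusion

Coefficient Gram identifiability follows from uniqueness of coefficients in the single identity (3). Kernel equality and vanishing of a kernel derivative are two instances of that identity, and the statements on inactivity and rank follow from them. In the four-qubit family, both the metric ceiling and its crossing by one product can then be checked by inspection at one point.
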